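# Exact Greedy Entropy Rate Superpixels in Subquadratic Time

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropy rate superpixels are the output of a greedy algorithm whose published worst-case running time on $n$ pixels is $O(n^2\log n)$. We ask how fast the same output can be computed. We show that the usual lazy implementation is quadratic on some binary images, for any fixed number of superpixels. We then present a half-lazy implementation that makes exactly the greedy choices. With unit-cost arithmetic and up to logarithmic factors, it takes linear time on the 4-connected grid and time $n\min\{D,\sqrt n\}$ on the 8-connected grid. Here $D$ is the number of distinct entropy rate gains among the selected edges, which is bounded when the number of gray levels is fixed. Under the combinatorial Boolean matrix multiplication conjecture, no combinatorial algorithm improves the 8-connected bound by a polynomial factor. This lower bound holds for gray images with $O(\log n)$-bit intensities, the published kernel and balancing parameter, and $\Theta(\sqrt n)$ superpixels.

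## 1. Introduction

Entropy rate superpixel segmentation (ERS), due to Liu, Tuzel, Ramalingam and Chellappa [6], is a standard way to divide an image into $K$ connected regions. It evaluates a forest on the pixel grid by the entropy rate of a random walk plus a balancing term, and it builds the forest greedily. The segmentation used in applications is this greedy output.

Speed is a known weakness of the method. Liu et al. give a worst-case bound of $O(n^2\log n)$ and observe behavior close to $O(n\log n)$. The gap comes from the balancing term. Selecting an edge changes the entropy rate gain of only a few nearby edges, but it changes the balancing gain along the whole boundary of the merged cluster.

In this paper, we ask what it costs to compute these superpixels by any method. An ideal implementation would have three properties:

- It makes the greedy choices, so the segmentation, the hierarchy and the approximation guarantee are unchanged.
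- Its time bound holds for every input.
- That bound is nearly linear.

We obtain all three on the 4-connected grid, and on the 8-connected grid for a fixed number of gray levels. For general 8-connected images we obtain the exponent $3/2$ and show that it is conditionally optimal for combinatorial algorithms. The two grids differ because diagonal edges allow clusters to cross.

### 1.1. Related Work

Lazy evaluation is due to Minoux [7]; see also Leskovec et al. [5]. Thresholding [1] and sampling [8] give faster algorithms for submodular maximization, but they change the output. Peng et al. [10] accelerate ERS by dropping the balancing term and using Borůvka's algorithm, following Wei et al. [12]. This also changes the output. They quote $O(n^2\log n)$ for ERS itself, and we know of no better bound.

The closest work concerns average-linkage clustering of a graph with $m$ edges. Dhulipala et al. [4] compute it exactly in time $\tilde O(n\sqrt m)$, and in nearly linear time on planar graphs. (The notation $\tilde O$ hides logarithmic factors.) We borrow their idea of assigning each pair of adjacent clusters to one of the two. In average linkage, the size of that cluster rescales all its similarities equally. In ERS it reorders them, so we also use an envelope structure in the style of Overmars and van Leeuwen [9]. Charging work to the smaller end of an edge goes back to Chiba and Nishizeki [3].

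Bateni et al. [2] reduce triangle detection to computing the average-linkage merge sequence of a general weighted graph. We borrow their scheme of rounds, in which clusters absorb small pieces early or late. We realize it in a gray image with nearly linear overhead and read the answer from the final segmentation alone.

### 1.2. Contribution

- We prove that lazy greedy makes $\Omega(n^2)$ heap updates on a binary image, for any fixed $K$.
- We give one exact algorithm for graphs of bounded degree. With unit-cost arithmetic, it takes time $\tilde O(n)$ on planar graphs and $\tilde O(n^{3/2})$ in general.
- We show that the same algorithm takes time $\tilde O(nD)$, where $D$ counts the distinct entropy rate gains of the selected edges. This bound uses the particular form of the entropy in the balancing term.
- We prove that the bound $\tilde O(n\min\{D,\sqrt n\})$ has the optimal exponent on 8-connected gray images, for combinatorial algorithms and under the conjecture stated in Section 2.

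Section 2 fixes notation, and Section 3 states the problem. Sections 4 and 5 give the algorithm and the lower bound. The proofs are in the appendices. All results are asymptotic, and we report no experiments.

## 2. Preliminaries

**Graph representation:** Let $G=(V,E)$ be a connected graph of bounded degree with $n$ vertices and weights $w_e\ge0$. Put $w_T=2\sum_e w_e>0$. The *clusters* of a forest $A\subseteq E$ are the $N_A$ components of $(V,A)$. An edge is *available* if it joins two different clusters. The loop weight $r_u(A)$ is the total weight of the unselected edges at $u$.

**Objective function:** The objective of [6] is $\mathcal F=\mathcal H+\lambda\mathcal B$, where we take $\lambda>0$. The term $\mathcal H(A)$ is the entropy rate of the random walk on $A$ and the loops, with stationary distribution proportional to weighted degree. The balancing term is $\mathcal B(A)=H(Z_A)-N_A$, where $Z_A$ is the cluster of a uniformly random vertex. Entropies are in bits.

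**Merge function:** For $x,y\ge0$ let
$$\psi(x,y)=(x+y)\ln(x+y)-x\ln x-y\ln y .$$
This function is symmetric and nondecreasing in each argument. For $x,y>0$,
$$\partial_x\psi=\ln(1+y/x),\qquad \psi(x,y)\le(x+y)\ln2, \tag{1}$$
$$y\ln(1+x/y)\le\psi(x,y)\le y\ln(1+x/y)+y. \tag{2}$$

**Published setting:** This is the setting of the experiments in [6]. The graph is the 8-connected grid. An edge has weight $\exp(-d^2/2\sigma^2)$ with $\sigma=5$, where $d$ is the product of its length and the intensity difference of its ends. The parameter $\lambda$ is $K/2$ times the ratio of the largest single-edge increases of $\mathcal H$ and $\mathcal B$ at $A=\emptyset$.

**Computational model:** As in the time bound of [6], evaluating and comparing gains has unit cost. Ties are broken by a fixed order of the edges. Our lower bounds hold for every way of breaking ties.

**Triangle detection:** The combinatorial Boolean matrix multiplication (BMM) conjecture says that no combinatorial algorithm multiplies two $N\times N$ Boolean matrices in time $O(N^{3-\epsilon})$ for any $\epsilon>0$. The customary informal term "combinatorial" excludes Strassen-like methods. Vassilevska Williams and Williams [11] show that the conjecture implies the same statement for detecting a triangle in an $N$-vertex graph.

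## 3. Problem Formulation

### 3.1. Edge Score

Let $e=uv$ be available, and let its clusters have sizes $a$ and $b$. Define its entropy rate *gain* and its *score* by
$$g_e=\psi(w_e,r_u-w_e)+\psi(w_e,r_v-w_e),\qquad s_e=g_e-\mu\,\psi(a,b),$$
where $\mu=\lambda w_T/n$. Equations (25) and (48) of [6] give
$$\mathcal F(A\cup\{e\})-\mathcal F(A)=\lambda+\frac{s_e}{w_T\ln2}.$$
The greedy algorithm therefore selects an available edge of largest score until $K$ clusters remain. Our problem is to compute this sequence of edges.

Gains and scores never increase. In the published setting,
$$\mu=\frac{K\,g_{\max}}{2(n-2)\ln2},\qquad g_{\max}\le2\psi(1,7)<6.03, \tag{3}$$
where $g_{\max}$ is the largest initial gain.

We also use the following *triangle bound*. An available edge in a triangle of weight-one edges has gain at least $\psi(1,1)=2\ln2$, because the other two edges cannot both be selected.

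Let $D$ be the number of distinct gains that the selected edges have at the time of their selection. On a pixel grid, a gain is determined by at most 14 nearby intensities and by which adjacent edges are selected. Hence $D=O(q^{14})$ for an image with $q$ gray levels.

### 3.2. Lazy Greedy

Lazy greedy stores a previously computed score as the key of each edge. It updates the top key until the top edge has a true score at least as large as every key. The quadratic bound for this procedure is attained.

**Theorem 1.** *There are arbitrarily large binary images on which, in the published setting and for every $K\le\sqrt n$, lazy greedy makes $\Omega\big(n^2/(K\log 2K)\big)$ key updates.*

The images consist of dots on a flat background. Whenever a large cluster absorbs a dot, the keys of many other dots go out of date together. The proof is in Appendix A.

## 4. Optimization

### 4.1. Half-Lazy Greedy

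We keep each key exact in the size of one cluster and lazy in the size of the other.

The edges between two adjacent clusters form a *bundle*. Its *leader* is its edge of largest gain. Each bundle has one *record* $(e,g,b)$, consisting of the leader, its gain and a size.

To *post* a bundle, we delete its old record and create a new one. The currently larger cluster becomes the *host* of the record, and the other becomes the *guest*. The number $b$ is the current size of the guest. At any later time the *key* of the record is
$$g-\mu\,\psi(\text{current size of the host},\,b).$$

When two clusters merge, the union keeps the name of the larger one, which we call the *survivor*. Ties in size are settled arbitrarily. All bundles and records involving the smaller cluster are deleted, and its available edges are moved to bundles of the survivor. The gains of the edges adjacent to the selected edge are recomputed. Every bundle that receives an edge or has a gain recomputed is posted.

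> **Data:** $G$, $w$, $K$ and $\lambda$
> **Result:** the greedy edges $A$, in order
>
> 1. Set $A\leftarrow\emptyset$ and post every bundle.
> 2. While $N_A>K$, find the record $(e,g,b)$ of largest key.
>    - If its guest still has size $b$, add $e$ to $A$ and merge.
>    - Otherwise post its bundle again. We call this a *refresh*.
>
> **Algorithm 1:** Half-lazy greedy.

### 4.2. Efficient Implementation

The keys of two records at the same host change order at most once as the host grows. The best record of a host can therefore be maintained without touching its other records. It remains to count the refreshes.

**Theorem 2.** *On every connected graph of bounded degree, for all weights, all $K$ and all $\lambda>0$, Algorithm 1 selects the greedy edges in the greedy order. In the unit-cost model its running time satisfies each of the following bounds:*

1. *$O(n\log^4n)$ if the graph is planar;*
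2. *$O(n^{3/2}\log^3n)$;*
3. *$O(nD\log^5n)$.*

The first two bounds hold because a guest can grow many times only when it is large, and there are few adjacent pairs of large clusters. The third holds because absorbing $x$ pixels carries a penalty of only $O(\mu x\log n)$, while it lowers the guest's score with its host by $\Omega(\mu x)$. Successive absorptions with the same gain can then cause only a few refreshes of one edge. The proof is in Appendix B.

The algorithm does not need to know $D$. It is nearly linear on the images of Theorem 1. For 8-bit images the estimate $D=O(q^{14})$ is far too large to help at practical sizes, and the second bound is the relevant one.

## 5. Lower Bound

Neither the exponent $3/2$ nor the linear dependence on $D$ is likely to be improvable by combinatorial methods.

**Theorem 3.** *Let $\Gamma$ be a graph on $\{1,\dots,N\}$ with $N$ sufficiently large, and let $1\le R\le N/2$. In time $\tilde O(N^2)$ one can construct a square gray image with $n=\Theta(N^2\log^2N)$ pixels and $O(\log n)$-bit intensities in $[0,255]$, with the following properties. In the published setting with $K=0.27\sqrt n$, we have $D=O(R)$. Moreover, the final $K$ superpixels reveal, in linear time, whether one of the vertices $1,\dots,R$ lies in a triangle.*

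The image is a fabric of diagonal wires, two for each vertex of $\Gamma$. In round $k$ every wire absorbs two pixels, and the wires of the neighbors of $k$ do so last. While they wait, two of them merge exactly when their vertices are adjacent. The proof is in Appendix C.

**Corollary.** *Assume the combinatorial BMM conjecture, and fix $0<\epsilon\le\gamma\le1/2$. No combinatorial algorithm computes the greedy segmentation in the published setting in time $O(n^{1+\gamma-\epsilon})$ on all instances with $D\le n^\gamma$.*

*Proof.* Take $R=\lfloor N^{2\gamma}/2\rfloor$, so that $D\le n^\gamma$ for large $N$. By relabeling, $\lceil N/R\rceil$ images test all vertices. Such an algorithm would thus detect triangles in time $\tilde O(N^{3-2\epsilon})$. ∎

Likewise, any $\tilde O(n)$ algorithm for all 8-connected images, combinatorial or not, would detect triangles in time $\tilde O(N^2)$. The constants in the construction are very large, and it says nothing about typical photographs.

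## 6. Conclusion

We showed that greedy entropy rate superpixels can be computed in nearly linear time on planar grids and in time $\tilde O(n\min\{D,\sqrt n\})$ on the 8-connected grid. The latter exponent is conditionally optimal for combinatorial algorithms. It remains open whether fast matrix multiplication can beat $n^{3/2}$, and whether $O(n\log n)$ is attainable on planar grids.

## A. Proof of Theorem 1

Take a square image whose side is a multiple of three. The center of each $3\times3$ tile is a *dot* of intensity 255, and all other pixels have intensity 0. Edges at dots have weight below $\exp(-1300)$, so by (2) their gains are below $0.1$. By (3), $0<\mu\le5K/n$ for large $n$.

Consider the moment when an edge at a dot is first selected. The background is connected by horizontal and vertical edges, each of which lies in a background triangle. If there are several background clusters, each is joined to another by such an edge. The score of that edge is below $0.1$, so the triangle bound gives $\mu\psi(a,b)>1$. By (2), the size $b$ of every background cluster then satisfies
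$$b\,(1+\ln(n/b))\ge n/(5K).$$
Hence there are $O(K\log2K)$ background clusters at this moment. Call them *regions*.

At least $n/9-K$ dots eventually receive an edge. Take the first selected edge at each of them. Group these edges by the region of their other endpoint and by their gain at selection. The image is binary, so there are $O(K\log2K)$ groups.

Let $e_1,\dots,e_d$ be one group in order of selection, with common gain $g$. The edge $e_i$ is selected with score $t_i=g-\mu\psi(a_i,1)$, where $a_i$ is the current size of the cluster containing the region. These sizes strictly increase, so $t_{i+1}<t_i$.

When $e_i$ is selected, each $e_j$ with $j>i$ joins a singleton to the same cluster and has gain at least $g$. Its key is therefore at least $t_i$. When $e_{i+1}$ is selected, that key is at most $t_{i+1}$, so it has been updated in between.

The group thus causes at least $\binom d2$ updates of its own edges. Summing over the groups and using convexity gives $\Omega(n^2/(K\log2K))$. ∎

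## B. Proof of Theorem 2

We first prove correctness and bound the cost of an operation. We then count the refreshes in two ways.

### B.1. Proof of correctness

Compare gains, scores and keys together with the tie-breaking rank of their edge. Every record contains the current leader and its current gain, and its $b$ is at most the current size of the guest. Its key is therefore at least the score of every edge in its bundle.

If the guest has size exactly $b$, the key equals the score of the leader. A largest key of this kind identifies the greedy edge. Between two merges each bundle is refreshed at most once, so the algorithm terminates.

### B.2. Proof of the operation cost

Store the records of each host in a binary trie on $b\in\{1,\dots,n\}$, keeping only nonempty nodes and placing smaller values on the left. Each leaf holds a search tree ordered by gain.

For $b<b'$, equation (1) shows that $\psi(a,b')-\psi(a,b)$ strictly increases with $a$. Suppose that, at some node, the best record for host size $a$ lies in the left subtree. That record then beats all records of the right subtree for every larger host size as well.

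Each node with two children can therefore store one threshold for $a$ that tells which child contains the best record. A query for a given $a$ takes time $O(\log n)$ by descending the trie. After an insertion or deletion, we recompute the thresholds on one path from the bottom up. Each is found by binary search over $a\in\{1,\dots,n\}$ with two queries per step. An update thus costs $O(\log^3n)$.

A global heap holds the best record of each host. Its entry is recomputed when the size or the records of that host change. Bundles are kept in balanced search trees.

A merge with smaller cluster $T$ relabels, moves, deletes and posts $O(|T|)$ objects, since the degree is bounded. A vertex lies in the smaller cluster at most $\log_2n$ times. If $\rho$ is the number of refreshes, the total time is
$$O\big((n\log n+\rho)\log^3n\big). \tag{4}$$

### B.3. Proof of the first two bounds

If a record is refreshed, its guest has grown since it was posted. Call the first merge in which the guest grew the *witness* of the refresh. The guest is the survivor of that merge, since otherwise the record would have been deleted. Just before the witness, the guest has size $b$ and the host has size at least $b$.

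A record is refreshed at most once. Hence a merge with survivor $T$ is the witness of at most $d^+(T)$ refreshes, where $d^+(T)$ counts the clusters of size at least $|T|$ adjacent to $T$ just before the merge.

Fix a power of two $p\le n$, and call a cluster *large* if its size is at least $p$. A *seed* is an inclusion-minimal large cluster occurring during the run. Seeds are disjoint, so there are at most $n/p$ of them.

Assign each vertex to a seed when it first belongs to a large cluster. If that cluster is a seed, use it. Otherwise the vertex lies in a small cluster that is being joined, by a selected edge, to a vertex $v$ of a large cluster. In that case use the seed assigned to $v$.

The vertices assigned to one seed form a connected set. Contracting these sets and deleting the unassigned vertices gives a simple minor $M_p$ of $G$ with at most $n/p$ vertices. At all times, each vertex of a large cluster is assigned to a seed inside that cluster.

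A survivor $T$ with $p\le|T|<2p$ contains exactly one seed. Distinct large neighbors of $T$ give distinct neighbors of that seed in $M_p$. Thus $d^+(T)$ is at most the degree of the seed. Each seed lies in at most $p$ such survivors, because they have distinct sizes. Therefore
$$\rho\le\sum_{p=1,2,4,\dots}2p\,|E(M_p)|.$$

If $G$ is planar, then $|E(M_p)|\le3n/p$, and $\rho=O(n\log n)$. In general $|E(M_p)|\le\min\{|E|,n^2/p^2\}$. Splitting the sum at $p=\sqrt n$ gives $\rho=O(n^{3/2})$. Both bounds now follow from (4).

### B.4. Proof of the third bound

Fix an edge $e$, and number the refreshes of records with leader $e$ in order of time. At refresh $i$, let $k_i$ be the key of the old record and $s_i$ the true score of $e$.

In the witness of refresh $i$, the guest has size $b$ and absorbs a cluster of size $x\le b$. Write the score of that merge as
$$t_i=\gamma_i-\mu\tau_i,\qquad \tau_i=\psi(b,x),$$
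where $\gamma_i$ is one of the $D$ gain values. By (2), $\tau_i\le x(1+\ln n)$.

At the refresh the host has some size $a\ge b$, and the guest has size at least $b+x$. By (1),
$$k_i-s_i\ \ge\ \mu\big(\psi(a,b+x)-\psi(a,b)\big)\ \ge\ \mu x\ln\tfrac32\ \ge\ \mu\delta\tau_i,$$
where $\delta=\ln(3/2)/(1+\ln n)$. We need three further inequalities.

- We have $k_i\le t_i$. The record existed when the witness was selected, and its key has not increased since.
- We have $k_{i+1}\le s_i$. The record of refresh $i+1$ was posted at or after refresh $i$, with the true score of $e$ as its key.
- We have $t_j\le k_{i+1}$ for $j\ge i+2$. The witness of refresh $j$ comes after refresh $i+1$, when every score was at most $k_{i+1}$.

Together they give $t_j\le t_i-\mu\delta\tau_i$ for $j\ge i+2$. If also $\gamma_j=\gamma_i$, then
$$\tau_j\ge(1+\delta)\tau_i .$$
Every $\tau_i$ lies in $[1,n]$. Each gain value therefore occurs for $O(\log^2n)$ indices of either parity. Summing over gain values and edges gives $\rho=O(nD\log^2n)$, and (4) completes the proof. ∎

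## C. Proof of Theorem 3

We construct and tune the image, and then follow the greedy algorithm through it.

### C.1. Construction of the image

The image has side $W=100\lceil CN\ln N\rceil$, where $C$ is a sufficiently large absolute constant. Thus $K=0.27W$, and $K<N^2$ for large $N$. Pixel coordinates start at zero. The *cell* $(X,Y)$ is the square $\{2X,2X+1\}\times\{2Y,2Y+1\}$.

For $1\le x,y\le2N$, not both odd, the *block* $B(x,y)$ is the cell
$$(X,Y)=(x+y,\ x-y+2N+2).$$
Its pixels $(2X,2Y)$ and $(2X+1,2Y+1)$ are *gray*, with intensity $101.25$. Its other two pixels are *bright*, with intensity $101.25+h_B$. The value $h_B\in[99.9,100]$ is chosen below.

The remaining pixels in the first $8N+8$ pixel rows form the *ground* and have intensity 0. The rest of the image is divided into *strips* of size $4\times W$, with intensities $255,0,255,\dots$.

The ground contains a large flat area, so $g_{\max}=2\psi(1,7)$. Hence $\mu$ does not depend on the values $h_B$. By (3),
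$$4W\mu\ln2<3.26,\qquad \mu<1.2/W. \tag{5}$$

Put $\eta=\exp(-200)$ and $\zeta=\exp(-101.25^2/50)$, so that $0.0065\eta<\zeta<0.0066\eta$.

Blocks have $X+Y$ even, so they touch only at corners. Blocks $B(x,y)$ and $B(x+1,y)$ touch in gray pixels, and blocks $B(x,y)$ and $B(x,y+1)$ touch in bright pixels. There are thus four kinds of edges:

| Kind | Endpoints | Weight |
|---|---|---|
| thread | both gray or both bright | in $[0.99,1]$ |
| block | one gray and one bright, in the same block | in $[\eta,1.5\eta]$ |
| flat | both in the ground or both in one strip | $1$ |
| dead | all other cases | at most $\zeta$ |

By (2), a dead edge always has gain at most $2\psi(7,\zeta)<2.9\eta$.

The thread edges form disjoint paths. *Row wire* $i$ consists of the $4N$ gray pixels in the blocks with $y=2i$. *Column wire* $j$ consists of the $4N$ bright pixels in the blocks with $x=2j$. These two wires meet in the *crossing* $B(2j,2i)$.

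A block with $x+y$ odd contains two pixels of a wire and a two-pixel path, which we call a *stub*. Its *round* is the $k\in\{1,\dots,N\}$ with $2k-1\equiv x+y\pmod{2N}$. Every wire has exactly one stub of each round.

### C.2. Tuning the blocks

Suppose that all thread edges are selected and no dead edge is. Consider a block in which no block edge is selected. Each of its block edges $uv$ has gain
$$\psi(w,w+z_u)+\psi(w,w+z_v),\qquad w=\exp(-h_B^2/50),$$
where $z_u,z_v\le5\zeta$ are the total dead weights at $u$ and $v$. Let $G_B$ be the largest of these four gains. It does not depend on the value $h$ of any other block.

As a function of $h_B$, the gain $G_B$ is Lipschitz with an absolute constant. It is below $2.9\eta$ at $h_B=100$ and above $4\eta$ at $h_B=99.9$. We choose $C$ so that $10N\mu\le\eta/10$. For any *offset* $c_B\in[0,9N]$, bisection then finds an $O(\log n)$-bit value $h_B$ with
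$$|G_B-(3.5\eta-\mu c_B)|\le\mu/10 .$$
We call such a block *tuned*.

Put $a_k=4N+2(k-1)$ and $\theta_k=\psi(a_k,a_k)=2a_k\ln2$. We set the blocks as follows.

- The crossing of row wire $i$ and column wire $j$ has offset 0 if $ij\in E(\Gamma)$. Otherwise it is untuned, with $h_B=100$.
- A stub of round $k\le R$ on row or column wire $i$ is *late* if $ik\in E(\Gamma)$, and *early* otherwise. Its offset is $\theta_k-\psi(a_k,2)+\frac12$ if it is late, and $\theta_k-\psi(a_k,2)-\frac12$ if it is early.
- A stub of round $k>R$ is a *reserve* stub. Its offset is $\theta_{R+1}-\psi(a_{R+1},2)-\frac12$.

The construction takes time $\tilde O(N^2)$.

A window of bounded size meets a bounded number of blocks, whose rounds are within a constant of each other modulo $N$. Given $\min\{k,R+1\}$, a stub block has only $O(1)$ possible values of $h_B$. Crossings have $O(1)$ possible values in all. The image therefore has $O(R)$ distinct windows of that size, and $D=O(R)$.

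### C.3. Proof that the wires form first

Suppose that no block edge or dead edge has been selected. An unselected thread edge is then available, and each of its ends has two unselected block edges. By (2), its score is at least
$$2\psi(0.99,2\eta)-4N\mu\ln2>790\eta .$$
A block edge has gain at most $2\psi(7,1.5\eta)<610\eta$. The algorithm cannot stop during this stage, since the $2N^2$ stubs lie in distinct clusters. Hence all thread edges are selected before any block edge or dead edge.

From then on, call a stub *free* until it joins its wire, and measure a wire by the size of its cluster. Until a crossing is selected, wire sizes stay in $[4N,6N]$.

The *price* of a tuned block between clusters of sizes $a$ and $a'$ is $c_B+\psi(a,a')$. It lies in $[0,9N]$. The best edge of the block has score within $\mu/10$ of
$$3.5\eta-\mu\cdot\text{price}. \tag{6}$$
This score lies in $[3.4\eta,3.6\eta]$. Consequently, while a stub is free, no dead edge and no untuned crossing is selected. Also, no tuned block is selected while another has a price lower by $\frac12$ or more. Selections of flat edges do not affect prices.

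### C.4. Proof that a stub remains free

Consider the moment when the first block edge is selected. All scores are then at most $3.6\eta$.

**Strips.** We claim that each strip is a single cluster. Otherwise we find an available edge in it with gain at least $\psi(1,2)+\psi(1,1)=3\ln3>3.29$. By (1) and (5), its score exceeds $0.03$, a contradiction.

Suppose first that some $2\times2$ square in the strip has a pixel $u$ whose cluster contains none of the other three. Then $u$ has three available edges in the square. Some edge among the other three pixels is unselected, since $A$ is a forest. If $v$ is one of its ends, then $uv$ has the required gain.

In the remaining case, every square that meets several clusters splits into two pairs. The horizontal and vertical edges that lie in two squares of the strip connect all its pixels except the corners. One of these edges is available, since otherwise a corner would fall under the first case. Each end of that edge has two available edges in each of the two squares, and so at least three in all. Its gain is at least $2\psi(1,2)>3\ln3$.

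**Ground.** Call a ground edge *good* if it lies in a flat triangle or crosses a gray thread edge. In the second case, each end has two unselected dead edges of weight $\zeta$. Every available good edge therefore has gain at least
$$\min\{2\ln2,\ 2\psi(1,2\zeta)\}>5\eta .$$

Good edges connect the ground. Indeed, they connect each ground cell, and they join ground cells that share a side. In particular they connect all ground cells outside the box $[2,4N]\times[3,4N+1]$, which contains every block.

Inside the box, every cell with $X+Y$ odd is ground. It can be joined to $(X+1,Y-1)$ as follows. If $(X,Y-1)$ and $(X+1,Y)$ are both blocks, use the edge crossing the gray thread edge between them. Otherwise one of these two cells is ground and shares a side with both. Repeating this step leaves the box. Finally, every ground cell with $X+Y$ even shares a side with an odd ground cell.

If the ground has several clusters, each of them thus has an available good edge, for which $\mu\psi(a,b)\ge\eta$. By (2), each cluster has at least $\eta/(\mu(1+\ln n))$ pixels. By (5), the number of ground clusters is at most
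$$1.2\,(8N+8)(1+\ln n)/\eta\ \le\ W/200$$
when $C$ and $N$ are large.

The strips, ground clusters and wires together number at most
$$W/4+W/200+2N<K .$$
This count never increases. Hence a free stub exists at every remaining iteration.

### C.5. Proof that the rounds test for triangles

Equation (1) gives three facts:

- $\psi(a,2)$ varies by at most 1 over $a\in[4N,6N]$;
- $\psi(a_k+2,a_k)\ge\theta_k+1$;
- $\theta_{k+1}=\theta_k+4\ln2>\theta_k+\frac52$.

Let $k\le R$. Assume inductively that no crossing has been selected and that each wire has absorbed exactly its stubs of rounds below $k$. While a stub of round $k$ is free, the prices are as follows.

| Block | Price |
|---|---|
| free early stub of round $k$ | $\theta_k-\frac12$ |
| tuned crossing with both wires of size $a_k$ | $\theta_k$ |
| free late stub of round $k$ | $\theta_k+\frac12$ |
| any other tuned crossing, or stub of a later round | at least $\theta_k+1$ |

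The algorithm does not stop during this round, since at least $2N(N-R)\ge N^2>K$ reserve stubs are free.

It first absorbs all early stubs of round $k$. The wires that still have size $a_k$ are then exactly those of the neighbors of $k$. A crossing of price $\theta_k$ therefore exists if and only if $k$ lies in a triangle. If one exists, such a crossing is the next block selected, and some final superpixel contains two wires. Otherwise the late stubs are absorbed and the induction continues.

Suppose that all $R$ rounds pass without a crossing. A tuned crossing whose wires both have size $a_{R+1}$ has price $\theta_{R+1}$. It loses to a reserve stub on either wire, whose price is $\theta_{R+1}-\frac12$. Every other tuned crossing has price at least $\theta_{R+1}+1$. It loses to any free reserve stub, whose price is at most $\theta_{R+1}+\frac12$. By Section C.4 such a stub exists until the algorithm stops, so the wires end in distinct superpixels.

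Thus two wires share a final superpixel if and only if one of $1,\dots,R$ lies in a triangle. ∎

Every score comparison above has a margin of at least $0.3\mu$. The triangle test therefore remains valid when scores are computed only to within $\mu/10$, for which $O(\log n)$ bits suffice.
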